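# Three-Terminal Commodities for Graph Partitioning, with Asymptotically Exact Bounds for the Butterfly and Beneš Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen Sensen's multicommodity flow bound MVarMC for the graph partitioning problem by admitting commodities with three terminals. Two terminals are distributed independently, the third may depend on them arbitrarily, and we determine the best constant in the cut flow guaranteed by such a family. The new bound holds for all weighted instances. It is never weaker than MVarMC and can be stronger by a factor arbitrarily close to 3/2.

For every fixed number $p$ of equal parts, the bound is asymptotically exact on the butterfly without wraparound and on the Beneš network. MVarMC misses these optima by a constant factor. For $p\ge3$, so does the standard semidefinite relaxation with all triangle and independent set inequalities. We also determine the second-order term of the optima. In particular, the $d$-dimensional Beneš network has bisection width $2^{d+2}\big(\sqrt2-1+(0.438\ldots+o(1))/d\big)$, which settles a question left open by Sensen.

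## 1 Introduction

In the graph partitioning problem, a graph of total vertex weight $N$ is to be split into $p$ parts of weight at most $M$ while cutting as little edge weight as possible. The problem is NP-hard, and proofs of optimality depend on good lower bounds, whether they are found by branch & bound or by hand. A classical bound routes a clique through the graph. Sensen [13] replaced the clique by commodities of arbitrary sizes and estimated the flow that must cross every feasible partition. The strongest bound of that paper is called MVarMC.

In this paper we enlarge the class of flows for which such a guarantee is available. Our commodities connect three terminals $u,v,w$. We require that $u$ and $v$ are independent and that $w$ is distributed according to the vertex weights. We show that each unit of such a family guarantees a cut flow of $\Phi(M/N)$, for an explicit function $\Phi$ with

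$$\Phi(1/p)=1-\frac1p\sum_{j=1}^p\big(\sqrt j-\sqrt{j-1}\big)^2 .$$

The resulting bound (Theorem 1) contains MVarMC as a special case.

We test it on the two networks analysed in [13]. Let $W=2^{d+1}$ for the $d$-dimensional butterfly without wraparound, and $W=2^{d+2}$ for the Beneš network. Sensen proved a bisection bound of asymptotically $W/3$ for both and left the width of the Beneš network open. We prove that the optimum is $(\Phi(M/N)+o(1))W$ whenever $N/M=o(2^{d/2})$. For a fixed number of equal parts we also find the term of order $W/d$.

The closest earlier result on these networks is due to Bornstein, Litman, Maggs, Sitaraman and Yatzkar [3], who showed that the butterfly has bisection width $(\sqrt2-1+o(1))W$. The leading constant for $p=2$ and the contraction to a "mesh of stars" are theirs, and our nested partitions extend their cut. We know of no earlier determination of the leading constant for $p\ge3$ or for the Beneš network, nor of the second-order term in any of these cases. That term involves the coding cost of Knuth and Yao [8].

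The flow method was developed further in [12, 14]. Trees are used for lower bounds in other ways by Ferreira et al. [6] and Delling et al. [5]. The main competing bounds are semidefinite relaxations with triangle and independent set inequalities [7, 4, 9], and Theorem 6 separates our bound from the relaxation of this type in [4]. Worst-case approximation ratios, such as Räcke's $O(\log n)$ for bisection [10], are a different question, and we do not improve them.

Section 2 contains the definitions. Section 3 proves the new bound and shows how to compute it. Section 4 compares it with earlier bounds and treats the two networks. The longer proofs are in the Appendix.

## 2 Definitions

### 2.1 Graph Partitioning

**Definition 1.** An instance consists of an undirected graph $G=(V,E)$, positive integer weights $g$ on $V$ and $f$ on $E$, and integers $p$ and $M$. A colouring $\chi:V\to\{1,\dots,p\}$ is *feasible* if every colour class has weight at most $M$. Classes may be empty. An edge is *cut* if its ends have different colours. $CutSize$ is the least total weight of cut edges over all feasible colourings.

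We write $n=|V|$, $N=\sum_v g(v)$, $\mu=M/N$ and $R=N-M\lfloor N/M\rfloor$. We assume that $M<N$ and that a feasible colouring exists, so $1/p\le\mu<1$.

### 2.2 Flows with Three Terminals

**Definition 2.** A *commodity* is a triple $(u,v,w)\in V^3$ with a nonnegative size. A *tripod* for it consists of a centre $c\in V$ and three walks, its *legs*, from $c$ to $u$, $v$ and $w$. A *routing* divides the size of each commodity among its tripods. The *load* of an edge is the total amount using it, counted with multiplicity. The *congestion* is $C=\max_e \mathrm{load}(e)/f(e)$.

For a colouring $\chi$, put $\mathrm{span}(u,v,w)=|\{\chi(u),\chi(v),\chi(w)\}|-1$. The *CutFlow* of $\chi$ is the sum of size times span over all commodities.

An ordinary commodity from $v$ to $w$ is the triple $(v,v,w)$. For these, the definition agrees with that of [13].

## 3 Three-Terminal Bounds

### 3.1 General Idea

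The counting argument of [13, Theorem 1] extends to tripods.

**Lemma 1.** *If a family of commodities has a routing of congestion $C>0$, then every colouring cuts edges of total weight at least $CutFlow/C$.*

**Proof.** A connected subgraph that meets $k$ colours contains at least $k-1$ cut edges. Hence the total load of the cut edges is at least $CutFlow$. It is also at most $C$ times their weight. ∎

The difficulty is to guarantee a CutFlow without knowing the colouring. We recall Sensen's guarantee in the form used in his linear program.

**Definition 3** ([13]). An *MVarMC instance* $s$ consists of ordinary commodities of sizes $s(v,w)g(w)$, where $s(v,w)\ge0$ and $s(v,v)=0$, together with numbers $\bar s_v\ge\max_w s(v,w)$ and $0\le\tilde s\le\min_v\bar s_v/g(v)$. Its value is

$$F(s)=\sum_v\Big(\sum_w s(v,w)g(w)-\bar s_v\,(M-g(v))\Big)+\tilde sR(M-R).$$

Let $n_v$ be the weight of the class of $v$ in a feasible colouring. The proof of [13, Theorem 2] shows

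$$n_v\le M,\qquad \sum_v g(v)(M-n_v)\ge R(M-R), \tag{1}$$

and deduces

$$CutFlow\ge\sum_v\Big(\sum_w s(v,w)g(w)-\bar s_v\,(n_v-g(v))\Big)\ge F(s). \tag{2}$$

Apart from the remainder term, each source here must by itself reach more vertices than fit into its class. We instead let many short connections cover the graph together. If their ends are independent and usually have the same colour, then a few colours dominate. These colours cannot hold all the covered vertices.

### 3.2 The Guaranteed CutFlow

For $\delta\ge0$ and $1\le i\le p$ put

$$B_0(\delta)=0,\qquad B_i(\delta)=\sqrt{\min\{1,i\mu+\delta\}},\qquad b_i(\delta)=B_i(\delta)-B_{i-1}(\delta).$$

With the Euclidean norm, define

$$\Gamma_\mu(\delta)=1-\|b(\delta)\|^2+\delta,\qquad \Phi(\mu)=\Gamma_\mu(0).$$

These values do not depend on $p\ge1/\mu$. The $b_i(0)$ sum to 1 and the largest is $\sqrt\mu$, so

$$1-\sqrt\mu\le\Phi(\mu)\le1-\mu. \tag{3}$$

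**Lemma 2.** *Let $I,J,K$ be random colours, where $I$ and $J$ are independent. Suppose that $\Pr(K=i)\le\mu$ for all $i$ and that $\Pr(K\notin\{I,J\})\le\delta$. Then*

$$\Pr(I\ne J)+\delta\ \ge\ \Gamma_\mu(\delta)\ \ge\ \Phi(\mu),$$

*and the second inequality is strict if $\delta>0$.*

**Proof.** Put $z_i=\sqrt{\Pr(I=i)\Pr(J=i)}$, so that $\Pr(I=J)=\|z\|^2$. Number the colours so that $z_1\ge\dots\ge z_p$. Let $z_{p+1}=0$ and $Z_i=z_1+\dots+z_i$. By Cauchy–Schwarz and independence,

$$Z_i^2\le\Pr(I\le i,\ J\le i)\le\Pr(K\le i)+\delta\le i\mu+\delta .$$

(Conditions of this product form also occur in Border's theorem on auctions [2].) Since also $Z_i\le1$, we have $Z_i\le B_i(\delta)$.

Let $y\in\mathbb R^p$ be any vector with $Z_i\le y_1+\dots+y_i$ for all $i$. Summation by parts gives

$$\|z\|^2=\sum_i(z_i-z_{i+1})Z_i\le\sum_i(z_i-z_{i+1})(y_1+\dots+y_i)=\langle z,y\rangle .$$

Equivalently,

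$$\|z\|^2+\|z-y\|^2\le\|y\|^2. \tag{4}$$

Taking $y=b(\delta)$ proves the first inequality.

For the second, note that $b_1(\delta)^2\le b_1(0)^2+\delta$. The function $t\mapsto\sqrt{\min\{1,t\}}$ is concave and nondecreasing, so $0\le b_i(\delta)\le b_i(0)$ for $i\ge2$. It is strictly concave on $[0,1]$ and $\mu<1$, so $b_2(\delta)<b_2(0)$ when $\delta>0$. ∎

Equality holds with $\delta=0$ if $I$ and $J$ have distribution $b(0)$ and $K=\max\{I,J\}$.

**Definition 4.** A *bundle* of strength $t\ge0$ consists of commodities of sizes $t\,\pi(u,v,w)$, where $\pi$ is a probability distribution on $V^3$ such that

$$\sum_w\pi(u,v,w)=\alpha(u)\beta(v),\qquad \sum_{u,v}\pi(u,v,w)=\frac{g(w)}N$$

for some distributions $\alpha,\beta$ on $V$. A *TriMC instance* consists of an MVarMC instance and finitely many bundles.

**Theorem 1.** *Suppose that an MVarMC instance $s$ and bundles of total strength $T$ can be routed together with congestion $C>0$. Then*

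$$CutSize\ \ge\ \frac{F(s)+\Phi(M/N)\,T}{C}.$$

**Proof.** Fix a feasible colouring $\chi$ and a bundle. Draw $(u,v,w)$ from its distribution, and let $I,J,K$ be their colours. Then $I$ and $J$ are independent, and $\Pr(K=i)\le\mu$ for all $i$. Moreover,

$$\mathrm{span}(u,v,w)=\mathbf 1[I\ne J]+\mathbf 1[K\notin\{I,J\}].$$

By Lemma 2 the expected span is at least $\Phi(\mu)$. Sum over the bundles, add (2), and apply Lemma 1. ∎

The case $T=0$ is Sensen's bound. Theorem 4 below, with $M=\lceil\mu N\rceil$, shows that the coefficient $\Phi(\mu)$ is asymptotically attained for every $\mu\in(0,1)$.

The third terminal uses no capacity if it lies on the path between the other two. This gives a form of the bound that is convenient for work by hand.

**Corollary 1.** *Suppose that a random path in $G$ has independent ends, uses each edge $e$ with probability at most $f(e)/W$, and contains a marked vertex with distribution $g/N$. Then $CutSize\ge\Phi(M/N)\,W$.*

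**Proof.** Use the marked vertex as centre and as third terminal. This routes a bundle of strength $W$ with congestion at most 1. ∎

### 3.3 Computing the Bound

Let $TriMC$ be the supremum of $F(s)+\Phi(\mu)T$ over all instances of congestion at most 1. Let $MVarMC$ be the same supremum with $T=0$. Then

$$MVarMC\le TriMC\le CutSize.$$

Once the distributions $\beta$ are given, a linear program can choose everything else. At a higher cost, their choice can be avoided too.

**Theorem 2.**

*(a) Given distributions $\beta_1,\dots,\beta_k$, the best bound using bundles with these second marginals is the value of a linear program with $O(kn^4)$ variables and constraints.*

*(b) Fix $p$ and $0<\varepsilon<1$. For instances with $M\le(1-\varepsilon)N$, a number $L$ with $(1-\varepsilon)\,TriMC\le L\le CutSize$ can be computed in polynomial time.*

In (a), a rational lower approximation of the coefficient $\Phi(\mu)$ can be used.

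## 4 Theoretical Analyses

### 4.1 An Upper Bound on the Gain

**Theorem 3.** *Every instance satisfies*

$$TriMC\le\max\Big\{1,\frac{3\Phi(\mu)}{2(1-\mu)}\Big\}\,MVarMC\le\frac32\,MVarMC .$$

By Theorems 4 and 6, both networks below asymptotically attain the first factor for every $\mu=1/p$. It equals $1.242\ldots$ for $p=2$ and tends to $3/2$ as $p$ grows.

### 4.2 Butterfly and Beneš Network

We describe both networks at once, using $\kappa=0$ for the butterfly and $\kappa=1$ for the Beneš network. Put $\ell_t=d-t+\kappa$ for $0\le t<d$, and $\ell_d=0$. Each pair of strings $a\in\{0,1\}^{d+\kappa}$ and $a'\in\{0,1\}^d$ defines a path

$$v_t=(t,\ a_1\dots a_{\ell_t},\ a'_1\dots a'_t),\qquad t=0,\dots,d. \tag{5}$$

The network is the union of these paths, with unit weights. We call $t$ the *layer* of $v_t$.

For $\kappa=0$ this is the butterfly without wraparound. For $\kappa=1$, the bit $a_1$ selects one of two butterflies sharing layer $d$, which gives the Beneš network with $2d+1$ levels. In both cases the degrees are at most 4, there are $N=2^{d+\kappa}(d+2^{-\kappa})$ vertices, and consecutive layers are joined by $W=2^{d+1+\kappa}$ edges. All asymptotics refer to $d\to\infty$.

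**Theorem 4.** *For both networks and all $p,M$ with $N/p\le M<N$,*

$$CutSize\ge TriMC\ge\Phi(M/N)\,W .$$

*If $N/M=o(2^{d/2})$, then $CutSize=(\Phi(M/N)+o(1))\,W$. Here $p$ and $M$ may depend on $d$.*

The next term depends on binary expansions. Put

$$\rho_t(x)=x-2^{-t}\lfloor2^tx\rfloor,\qquad \nu(x)=\sum_{t\ge0}\rho_t(x).$$

The function $\nu$ is the Knuth–Yao cost [8].

**Theorem 5.** *Fix $p\ge2$, let $M=\lceil N/p\rceil$, and put $x_j=(\sqrt j-\sqrt{j-1})/\sqrt p$. Then both networks satisfy*

$$CutSize=W\Big(\Phi(1/p)+\frac{\gamma+o(1)}d\Big),\qquad \gamma=\sum_{j=2}^p(x_1-x_j)\Big(2\nu(x_j)-\frac32\kappa x_j\Big).$$

For $p=2$ we obtain $\gamma=0.620\ldots$ for the butterfly and $\gamma=0.438\ldots$ for the Beneš network.

We compare these values with MVarMC and with the following relaxation from [4]. For prescribed part sizes $m_1,\dots,m_p$, let $SDP$ be the minimum of $\sum_{\{u,v\}\in E}(1-Y_{uv})$ over symmetric matrices $Y$ such that:

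- $Y_{vv}=1$, $Y_{uv}\ge0$ and $\sum_{u,v}Y_{uv}=\sum_i m_i^2$;
- the matrix $(pY_{uv}-1)$ is positive semidefinite;
- $Y_{uv}+Y_{uw}\le1+Y_{vw}$ for all $u,v,w$;
- $\sum_{\{u,v\}\subseteq S}Y_{uv}\ge1$ for every set $S$ of $p+1$ vertices, the sum being over pairs of distinct vertices.

**Theorem 6.** *Fix $p\ge2$ and let $M=\lceil N/p\rceil$. For both networks and any feasible part sizes,*

$$MVarMC=\Big(\frac23\Big(1-\frac1p\Big)+o(1)\Big)W,\qquad SDP\le\Big(2(\sqrt2-1)\Big(1-\frac1p\Big)+o(1)\Big)W .$$

For $j\ge3$ we have $(\sqrt j-\sqrt{j-1})^2<(\sqrt2-1)^2=1-2(\sqrt2-1)$. Hence the coefficient for $SDP$ is strictly smaller than $\Phi(1/p)$ for every $p\ge3$.

| $p$ | 2 | 3 | 4 | 8 | limit |
|---|---|---|---|---|---|
| MVarMC | 0.333 | 0.444 | 0.500 | 0.583 | 0.667 |
| SDP (upper bound) | 0.414 | 0.552 | 0.621 | 0.725 | 0.828 |
| TriMC and optimum | 0.414 | 0.576 | 0.664 | 0.810 | 1 |

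Table 1: Leading coefficients of $W$ for $p$ equal parts, rounded.

## 5 Conclusion and Further Work

Three-terminal commodities strengthen the MVarMC bound by a factor of up to 3/2. On the butterfly and Beneš networks, this closes the asymptotic gap for every fixed number of equal parts. The stability of the underlying inequality also yields the second-order term.

We have not tested the bound inside a branch & bound code, where the size of the linear program would probably call for column generation. Another open task is the butterfly with wraparound for $p\ge3$, to which our construction does not apply.

## Appendix

### Proof of Theorem 2

**(a)** The sum of two bundles with the same $\beta$ is again a bundle, so one bundle for each $\beta_j$ suffices. Take the variables and constraints of Definition 3. Add nonnegative variables $q_j(u,v,w,c)$, $A_j(u)$ and $t_j$, subject to

$$\sum_{w,c}q_j(u,v,w,c)=A_j(u)\beta_j(v),\qquad\sum_{u,v,c}q_j(u,v,w,c)=t_j\,g(w)/N .$$

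The variable $q_j(u,v,w,c)$ creates an ordinary demand of that size from $c$ to each of $u,v,w$. Use the standard flow constraints to route these demands and those of $s$ with congestion at most 1, and maximize $F(s)+\Phi(\mu)\sum_jt_j$. Every routing of a TriMC instance with these marginals gives a solution. Conversely, path decomposition turns every solution into such a routing.

**(b)** We use a Sherali–Adams relaxation [15] and the conditioning argument of [1, 11]. Let $r=\lceil8\varepsilon^{-4}\ln p\rceil$. For every set of at most $r+3$ vertices, the program has a distribution on its colourings, and these distributions agree on common subsets. For $|S|\le r$, every colouring $\sigma$ of $S$ and every colour $i$, we require

$$\sum_wg(w)\Pr(\chi|_S=\sigma,\ \chi(w)=i)\le M\Pr(\chi|_S=\sigma). \tag{6}$$

We also require (1) for $n_v:=\sum_wg(w)\Pr(\chi(v)=\chi(w))$. Let $D(u,v)=\Pr(\chi(u)\ne\chi(v))$, and let $L$ be the minimum of $\sum_ef(e)D(e)$. This linear program has polynomial size. Each feasible colouring is a solution, so $L\le CutSize$.

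Take an optimal solution and a TriMC instance of congestion at most 1. The function $D$ satisfies the triangle inequality. Hence a tripod has $D$-length at least

$$D(c,u)+D(c,v)+D(c,w)\ge\mathbb E\,\mathrm{span}(u,v,w).$$

It follows that $L$ is at least the sum of size times expected span. By the calculation (2), the MVarMC commodities contribute at least $\max\{0,F(s)\}$.

Now consider a bundle. Draw $u$ from $\alpha$ and $v_1,\dots,v_r$ from $\beta$, independently. The chain rule for mutual information gives

$$\sum_{k=0}^{r-1}\mathbb E\ \mathrm I\big(\chi(u);\chi(v_{k+1})\mid\chi(v_1),\dots,\chi(v_k)\big)\le\ln p .$$

Choose $k$ whose term is at most $(\ln p)/r$, and condition on $v_1,\dots,v_k$ and their colours. Draw a fresh triple $(u,v,w)$ from the bundle, and draw its colours $I,J,K$ from the conditioned local distribution. By (6), $\Pr(K=i)\le\mu$.

Let $\eta$ be the total variation distance between the conditioned law of $(\chi(u),\chi(v))$ and the product of its marginals, averaged over $u,v$. Since $u$ and $v$ are independent, $(I,J)$ is within distance $\eta$ of an independent pair. Couple it to such a pair so that they differ with probability at most $\eta$. This changes the expected span by at most $2\eta$, so Lemma 2 gives an expected span of at least $\Phi(\mu)-2\eta$.

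Finally, average over the conditioning. The inequalities of Pinsker and Jensen give

$$2\,\mathbb E\eta\le\sqrt{2(\ln p)/r}\le\varepsilon^2/2\le\varepsilon\Phi(\mu),$$

where the last step uses (3) and $\mu\le1-\varepsilon$. Thus $L\ge(1-\varepsilon)(F(s)+\Phi(\mu)T)$. ∎

### Proof of Theorem 3

Take a TriMC instance of congestion at most 1. We may assume $F(s)\ge0$, since otherwise we can delete $s$. View the routing of a bundle of strength $t$ as a random tripod.

Draw $v$ from $\beta$, and then two conditionally independent tripods with second terminal $v$. Walk from the first terminal $u$ of one tripod through $v$ to the third terminal $w$ of the other. The vertex $u$ is independent of $v$, and conditionally independent of $w$ given $v$. So $(u,w)$ has distribution $\alpha(u)g(w)/N$. The walk uses first, second and third legs $1$, $2$ and $1$ times respectively.

Exchanging the first two terminals gives a walk with end distribution $\beta(u)g(w)/N$ and multiplicities $2,1,1$. Send an amount $t/3$ along each of these two random walks. This causes no more load on any edge than the bundle did.

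The new commodities add $t(\alpha(u)+\beta(u))/(3N)$ to $\bar s_u$ and to every $s(u,w)$ with $w\ne u$. This increases $F$ by $\frac23(1-\mu)t$. After replacing all bundles we obtain

$$MVarMC\ge F(s)+\tfrac23(1-\mu)T. \tag{7}$$

Together with (3), this proves the theorem. ∎

### Two Lemmas on the Networks

In the remaining proofs, $a$ and $a'$ are independent uniform strings. The path (5) then has independent ends, uses every edge with probability $1/W$, and visits a uniform vertex of each layer. Let $\omega_t$ be the fraction of all vertices that lie in layer $t$. Choose $\tau$ independently with distribution $\omega$. Then $v_\tau$ is uniform on $V$.

Let $h=\lceil\sqrt d\,\rceil$ and assume that $d$ is large. Group the vertices of layers $h,\dots,d-h$ into $4^h$ *cells*, according to the first $h$ bits of both their strings. The cells have equal size and together contain $(1-O(h/d))N$ vertices. Exactly $2W4^{-h}$ edges leave each cell.

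**Lemma 3.** *Fix $p$ and let $pM\ge N$. Suppose that the classes $V_i$ of a colouring have total excess $\Delta=\sum_i\max\{0,|V_i|-M\}$. The colouring can be made feasible by changes inside $O(4^h\Delta/N+1)$ cells, adding $O(W\Delta/N)+o(W/d)$ cut edges.*

**Proof.** While some $|V_i|>M$, choose $j$ with $|V_j|<M$. Since $|V_i|>N/p$, some cell contains at least $N4^{-h}/(2p)$ vertices of colour $i$. Recolour the vertices of colour $i$ in that cell with $j$, one at a time. Stop early if $|V_i|$ or $|V_j|$ reaches $M$.

A complete step reduces the excess by at least $N4^{-h}/(2p)$. Its new cut edges all leave the cell, so there are at most $2W4^{-h}$ of them.

There are at most $p$ stopped steps, because a class of size $M$ is never changed again. Each adds at most $4N4^{-h}=o(W/d)$ cut edges. ∎

**Lemma 4.** *Let $y_1,\dots,y_p$ be nonnegative multiples of $2^{-h}$ with sum 1, and put $S_i=y_1+\dots+y_i$. There is a colouring with at most $(1-\|y\|^2)W$ cut edges such that*

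$$\Pr(\chi(v_\tau)\le i)=S_i^2+S_i\sum_{j>i}\sum_{t=0}^d\omega_t\big(\rho_t(y_j)+\rho_{\ell_t}(y_j)\big). \tag{8}$$

**Proof.** We use the Knuth–Yao code. For each term $2^{-k}$ in the finite binary expansion of $y_j$, assign a word of length $k$ to colour $j$. These terms sum to 1, so by Kraft's theorem the words can be chosen to form a complete prefix code.

Call a string *decided* if it begins with a codeword, and give it the colour of that word. All strings of length at least $h$ are decided. A long uniform string has colour $j$ and an undecided prefix of length $t$ with probability $\rho_t(y_j)$.

Each vertex has at least one decided string. Give it the largest colour among its decided strings. Let $I$ and $J$ be the colours of $a$ and $a'$. Along the path the colour is first $I$, then $\max\{I,J\}$, and finally $J$. So the path has at most $\mathbf 1[I\ne J]$ cut edges, which bounds the cut.

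A vertex of the path has colour at most $i$ in exactly two situations: both $I$ and $J$ are at most $i$, or exactly one of them exceeds $i$ and the corresponding prefix is undecided. This gives (8). ∎

### Proof of Theorem 4

The lower bound follows from the bundle in Corollary 1, with marked vertex $v_\tau$. For the upper bound we may pass to subsequences and assume that $\mu$ converges.

Suppose the limit is positive. Then we may assume that $\lceil N/M\rceil$ is constant and use only that many colours. Apply Lemma 4 with $y=b(0)+O(2^{-h})$. The colouring has at most $(\Phi(\mu)+o(1))W$ cut edges. Since $\rho_t\le2^{-t}$ and $\omega_t\le1/d$, the right side of (8) is $\min\{1,i\mu\}+o(1)$. Hence $\Delta=o(N)$, and Lemma 3 finishes this case.

Suppose the limit is zero. Then $\Phi(\mu)\to1$ by (3). Remove the $W$ edges between layers $\lfloor d/2\rfloor$ and $\lfloor d/2\rfloor+1$. Each remaining component has $O(2^{d/2})$ vertices per layer. List the vertices component by component, and by layers within each component. Divide the list into intervals of length $M$, the last possibly shorter.

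There are fewer than $N/M$ break points, and each is crossed by $O(2^{d/2})$ remaining edges. So the cut has at most $W+O(2^{d/2}N/M)=(1+o(1))W$ edges. ∎

### Proof of Theorem 5

For $j\ge2$ we have $x_j<1/2$. Also $x_j$ is irrational, because $px_j^2=2j-1-2\sqrt{j(j-1)}$ is. Put

$$\theta_j=2\nu(x_j)-\tfrac32\kappa x_j,\qquad\Theta_i=\sum_{j>i}\theta_j .$$

We have $\omega_t=1/(d+2^{-\kappa})$ for $t<d$, and $\omega_d=2^{-\kappa}\omega_0$. Using $\rho_0(x_j)=\rho_1(x_j)=x_j$, we get

$$d\sum_{t=0}^d\omega_t\big(\rho_t(x_j)+\rho_{\ell_t}(x_j)\big)\longrightarrow\theta_j. \tag{9}$$

Let $\zeta=\frac12(-\Theta_1,\theta_2,\dots,\theta_p)$. Its $i$-th partial sum is $-\Theta_i/2$, and $2\langle x,\zeta\rangle=-\gamma$. Note also that $x_1+\dots+x_i=\sqrt{i/p}$ and $\|x\|^2=1-\Phi(1/p)$.

**Upper bound.** Apply Lemma 4 with $y=x+\zeta/d+O(2^{-h})$. Then

$$1-\|y\|^2=\Phi(1/p)+\frac{\gamma+o(1)}d,\qquad S_i=\sqrt{i/p}-\frac{\Theta_i+o(1)}{2d}.$$

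Each $\rho_t$ is continuous at irrational points and bounded by $2^{-t}$. Hence (9) also holds with $y_j$ in place of $x_j$. In (8) the terms of order $1/d$ therefore cancel, leaving $i/p+o(1/d)$. Thus $\Delta=o(N/d)$, and Lemma 3 adds only $o(W/d)$ cut edges.

**Lower bound.** Let $\chi$ be optimal. Put $I=\chi(v_0)$, $J=\chi(v_d)$ and $K=\chi(v_\tau)$. Number the colours and define $z$ and $Z_i$ as in Lemma 2.

The path has $\lambda=CutSize/W$ cut edges in expectation. Call it *bad* if it has more than $\mathbf 1[I\ne J]$ cut edges, and let $\varepsilon$ be the probability of this. A good path uses only the colours $I$ and $J$. By Lemma 2,

$$\lambda\ge1-\|z\|^2+\varepsilon\ge\Gamma_\mu(\varepsilon). \tag{10}$$

*Step 1: stability.* By Theorem 4, $\lambda\to\Phi(1/p)$. The function $\Gamma$ is continuous in both arguments, so the strict inequality in Lemma 2 forces $\varepsilon\to0$. Hence $b(\varepsilon)\to x$. Since $\|z\|^2\ge1-\lambda\to\|x\|^2$, inequality (4) gives $z\to x$. Consequently

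$$\sum_i\Big(\sqrt{\Pr(I=i)}-\sqrt{\Pr(J=i)}\Big)^2=2-2Z_p\to0,$$

so the distributions of $I$ and $J$ both tend to $x$.

*Step 2: the layers near the ends.* We claim that for fixed $t$ and colours $k<j$,

$$\Pr(I=k,\ J=j,\ \chi(v_t)=k)\ge x_k\rho_t(x_j)-o(1). \tag{11}$$

By Markov's inequality, all strings $a$ outside a set of probability $o(1)$ satisfy $\Pr(\text{bad}\mid a)\le\sqrt\varepsilon$. Fix such an $a$ with $I=k$. The number $q=\Pr(\chi(v_t)=j\mid a)$ is a multiple of $2^{-t}$.

On a good path, $\chi(v_t)=j$ implies $J=j$. Since $J$ is independent of $a$, we get $q\le\Pr(J=j)+\sqrt\varepsilon=x_j+o(1)$. As $x_j$ is irrational, this forces $q\le x_j-\rho_t(x_j)$ for large $d$.

On a good path with $J=j$, the colour of $v_t$ is $k$ or $j$. Therefore

$$\Pr(J=j,\ \chi(v_t)=k\mid a)\ge\Pr(J=j)-q-\sqrt\varepsilon\ge\rho_t(x_j)-o(1).$$

Averaging over $a$ proves (11). Conditioning on $a'$ instead gives

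$$\Pr(J=k,\ I=j,\ \chi(v_{d-t})=k)\ge x_k\rho_{\ell_{d-t}}(x_j)-o(1). \tag{12}$$

*Step 3: the size constraints.* For $i<p$, the events $\{I,J,K\le i\}$, $\{I,K\le i<J\}$ and $\{J,K\le i<I\}$ are disjoint. The first has probability at least $Z_i^2-\varepsilon$. For the other two, sum (11) and (12) with their layer weights over $k\le i<j$ and $t\le t_0$. The terms omitted from (9) contribute $O(2^{-t_0})$. Since $t_0$ is arbitrary,

$$\frac ip+O(1/N)\ge\Pr(K\le i)\ge Z_i^2-\varepsilon+\frac{\sqrt{i/p}\;\Theta_i-o(1)}d .$$

From now on evaluate $B$ and $b$ at $\mu=1/p$. Taking square roots and using $\varepsilon\to0$, we obtain

$$Z_i\le B_i(\varepsilon)-\frac{\Theta_i}{2d}+o(1/d).$$

This also holds for $i=p$, because $Z_p\le1$ and $\Theta_p=0$. So (4) applies with a vector $y=b(\varepsilon)+\zeta/d+o(1/d)$. Since $b(\varepsilon)\to x$, it gives

$$\|z\|^2\le\|b(\varepsilon)\|^2-\frac{\gamma-o(1)}d .$$

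The first inequality in (10) and Lemma 2 now yield

$$\lambda\ge\Gamma_{1/p}(\varepsilon)+\frac{\gamma-o(1)}d\ge\Phi(1/p)+\frac{\gamma-o(1)}d .\qquad∎$$

### Proof of Theorem 6

Group the vertices below layer $h$ by the first $h$ bits of $a$. Group those above layer $d-h$ by the first $h$ bits of $a'$. Contracting these left groups, right groups and cells gives a complete bipartite graph in which each edge is subdivided by one cell. This is the mesh of stars of [3].

**The MVarMC bound.** The lower estimate is (7), applied to the bundle of strength $W$.

For the upper estimate, give length 1 to the $2W$ edges that leave cells, and length 0 to all others. In the contracted graph we see that every vertex $v$ has distance at least 3 from all but $2^{h+1}$ cells. So at most $\eta N$ vertices have distance less than 3 from $v$, where $\eta=o(1)$.

Take an instance $s$ of congestion at most 1. Let $A_v$ be the sum of $s(v,w)$ over all $w$ at distance at least 3 from $v$. Comparing load with total length gives $\sum_vA_v\le2W/3$. Also $\bar s_v\ge A_v/N$.

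For large $d$, either $R=0$ or $M-R<p$. Since $\tilde s\le\sum_v\bar s_v/N$, this gives $\tilde sR(M-R)\le p\sum_v\bar s_v$. Hence

$$F(s)\le\sum_v\Big(A_v-\bar s_v\,(M-1-\eta N-p)\Big)\le\Big(1-\frac1p+o(1)\Big)\frac{2W}3 .$$

**The semidefinite bound.** Give each left and right group an independent bit, equal to 1 with probability $1/\sqrt2$. Give each cell the product of the bits of its two groups. Let $\sigma(v)=1$ if the group or cell of $v$ has bit 1, and $\sigma(v)=-1$ otherwise.

A path (5) is cut once if its two group bits differ, and is not cut otherwise. So the expected cut is $(\sqrt2-1)W$. Each $\sigma(v)$ is an increasing function of independent bits and has nonnegative mean. Harris's correlation inequality therefore gives $\mathbb E\,\sigma(u)\sigma(v)\ge0$.

Signs of cells have mean zero, and two cells that share no group have independent signs. Thus $\mathbb E|\sum_v\sigma(v)|=o(N)$. Apply Lemma 3 with two colours and capacity $N/2$. We obtain an exactly balanced $\sigma'$ with expected cut at most $(\sqrt2-1+o(1))W$. It differs from $\sigma$ only in an expected $o(1)$ fraction of the cells.

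Let $\psi$ be the automorphism that adds independent uniform strings modulo 2 to $a$ and $a'$. It preserves the law of $\sigma$ and maps each cell to a uniform cell. Hence

$$Q_{uv}:=\mathbb E\,\sigma'(\psi u)\,\sigma'(\psi v)\ge-o(1)$$

uniformly in $u,v$. The matrix $Q$ is positive semidefinite, has unit diagonal and zero row sums, and satisfies $Q_{uv}+Q_{uw}\le1+Q_{vw}$. Put

$$Y_{uv}=\frac1p+\Big(1-\frac1p\Big)Q_{uv}.$$

The diagonal, semidefinite and triangle constraints follow from those for $Q$. All entries are at least $1/p-o(1)$. So they are nonnegative, and the pairs in any set of $p+1$ vertices sum to at least $(p+1)/2-o(1)\ge1$. The objective equals $2(1-1/p)$ times the expected cut of $\sigma'$.

Finally, the entries of $Y$ sum to $N^2/p$, while $N^2/p\le\sum_im_i^2\le N^2$. A convex combination of $Y$ with the all-ones matrix has the required sum. It preserves the other constraints and does not increase the objective. ∎
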